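\documentclass{llncs}

\usepackage{amssymb,amsmath}
\usepackage{array}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\large \bf A scoring rule that is asymptotically collusion-proof under
impartial scores culture but not under impartial culture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Under impartial culture (IC) all voting profiles are equally likely. Under
the impartial scores culture (ISC) of Dey and Narahari, all attainable lists
of candidate scores are equally likely. Dey and Narahari conjectured that the
two cultures have the same asymptotically collusion-proof voting rules,
whether it is the number of voters or the number of candidates that grows.
We disprove the conjecture. For every small $\eta>0$ we construct a positional
scoring rule with the following properties, for each sufficiently large fixed
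number $n$ of voters and with probability tending to one as the number of
candidates grows. Under ISC, no coalition of at most $(1-3\eta)n$ new voters
can change the winner. Under IC, a single new voter can manipulate. The score
vectors do not depend on $n$, and the tie breaking rule is arbitrary. The
coalition size is essentially optimal, since $n+1$ new voters can defeat any
winner under any positional scoring rule. We also show that the conjecture is
true for positional scoring rules when the candidates are fixed and the number
of voters grows.
\end{abstract}

\section{Introduction}

Agents who must make a joint decision often do so by voting. The theorem of
Gibbard \cite{gibbard} and Satterthwaite \cite{satterthwaite} says that, with
three or more candidates, every unanimous and non-dictatorial voting rule
sometimes rewards an untruthful vote. One therefore asks how frequently this
happens. The usual model for the question is \emph{impartial culture} (IC), in
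which the votes are independent and uniformly random.

For a fixed set of candidates the answer is well understood. Slinko
\cite{slinko} showed that common rules are rarely manipulable in large
electorates. For scoring rules and their generalizations, a coalition needs
about $\sqrt n$ members to influence an election with $n$ voters
\cite{procaccia,pritchard,mpr,xia}. For arbitrary rules that are far from
strategy-proof ones, Mossel and R\'acz \cite{mr} gave a lower bound on the
probability of manipulation that is inverse polynomial in the numbers of
voters and candidates.

Dey and Narahari \cite{dn} considered the opposite regime, where $n$ is fixed
and the number $m$ of candidates grows. They call a profile
\emph{$c$-collusion-proof} if $c$ new voters who join it have nothing to gain
by lying. Under a scoring rule the new voters only need to know the current
scores. This led Dey and Narahari to introduce \emph{impartial scores culture}
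(ISC), the uniform distribution on the attainable lists of scores. Their only
positive result for many candidates concerns plurality, with a single new voter
and ties broken in her favour. In all the cases that they resolved, IC and ISC
gave the same answer, and they conjectured that this is so for every voting
procedure. We know of no earlier work that decides the conjecture.

\subsection*{Contributions}
We determine how large a coalition a positional scoring rule can withstand
under ISC when there are many candidates.
\begin{itemize}
\item For every $0<\eta<1/10$ we construct one positional scoring rule with
the following property for all sufficiently large fixed $n$. Under ISC, with
probability tending to one as $m\to\infty$, no coalition of at most
$(1-3\eta)n$ new voters can change the winner (Theorem~\ref{thm:main}).
\item No positional scoring rule withstands $n+1$ new voters at any profile
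(Proposition~\ref{prop:basic}). So the coalition size above is optimal up to
the factor $1-3\eta$.
\item Under IC and in the same limit, the same rule is manipulable by a single
new voter with probability tending to one. Hence the conjecture of \cite{dn}
fails on candidates, for every coalition size $c\ge1$ and every tie breaking
rule.
\item On voters, the conjecture holds for all positional scoring rules
(Proposition~\ref{prop:voters}).
\end{itemize}
Table~\ref{tab} gives an overview.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|}\hline
Rule & Growing parameter & \ IC\ \ & \ ISC\ \ \\\hline
Every positional scoring rule & voters & $\surd$ & $\surd$\\\hline
The rule of Theorem~\ref{thm:main} & candidates & $\times$ & $\surd$\\\hline
\end{tabular}
\medskip
\caption{Asymptotic $c$-collusion-proofness for any fixed $c\ge1$. The upper
left entry is known.}\label{tab}
\end{table}

The attainable lists of scores form an iterated sumset, and our construction
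borrows from additive combinatorics. Unions of large structured sets were used
by Ruzsa to produce irregular sumset growth; see Petridis \cite{petridis}.
Products of blocks that saturate after prescribed numbers of summands appear in
the work of Kravitz \cite{kravitz}. Our analysis uses exponential tilting and a
local limit theorem, as is standard for condensation in random allocations
\cite{janson}. The new part is a score vector whose sumset makes almost all
first places condense on one candidate, for every large $n$ at once.

\section{Preliminaries and Definitions}

We write $[m]=\{1,\dots,m\}$ and $x_+=\max(x,0)$. A \emph{voting profile} is a
list of $n$ linear orders on $m\ge2$ candidates. A \emph{positional scoring
rule} has, for each $m$, a real \emph{score vector}
$\alpha_1\ge\dots\ge\alpha_m$ with $\alpha_1>\alpha_m$. Each vote gives
$\alpha_i$ points to its $i$-th candidate. A tie breaking rule picks the winner
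among the candidates with the most points. The list of the candidates' totals
is the \emph{scoring profile}, and $S^n([m])$ is the set of scoring profiles
that $n$ voters can produce. IC is the uniform distribution on voting profiles,
and ISC is the uniform distribution on $S^n([m])$.

\subsection{Asymptotic Collusion-proofness}
The following notions are those of \cite{dn}.

\begin{definition}{($c$-Collusion-proof Profile)}
A voting profile is \emph{$c$-collusion-proof} if, whatever the preferences of
$c$ new voters are, each of them weakly prefers the winner after their truthful
votes to the winner after any other $c$ votes. A scoring profile is
$c$-collusion-proof if the voting profiles that produce it are. For $c=1$ we
say \emph{strategy-proof}.
\end{definition}

\begin{definition}{(Asymptotic $c$-Collusion-proofness)}
Fix a rule and a culture, and let $P(n,m)$ be the probability of a
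$c$-collusion-proof profile. The rule is \emph{asymptotically
$c$-collusion-proof on voters} if $\lim_{n}P(n,m)=1$ for every $m$. It is
\emph{asymptotically $c$-collusion-proof on candidates} if $\lim_{m}P(n,m)=1$
for all sufficiently large $n$.
\end{definition}

The conjecture in \cite[Section 4]{dn} is that each of these two properties
holds under ISC exactly when it holds under IC.

\section{Results}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $0<\eta<1/10$ there are a positional scoring rule, with
$0\le\alpha_m$ and $\alpha_1\le1+1/m$, and an integer $n_0$ such that the
following hold for every fixed $n\ge n_0$ and every tie breaking rule, as
$m\to\infty$.
\begin{enumerate}
\item Under ISC, with probability tending to $1$, one candidate has more than
$(1-\eta)n$ points, every other candidate has fewer than $2\eta n$ points, and
the profile is $c$-collusion-proof for all $c\le(1-3\eta)n$.
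\item Under IC, for every fixed $c\ge1$, the probability of a
$c$-collusion-proof profile tends to $0$.
\end{enumerate}
In particular, for every $c\ge1$ the rule is asymptotically
$c$-collusion-proof on candidates under ISC but not under IC.
\end{theorem}

We first treat general scoring rules. We then construct the rule of
Theorem~\ref{thm:main} and analyse it under each culture. The lemmas are proved
in the appendix.

\subsection{General Scoring Rules}

\begin{proposition}\label{prop:basic}
The following hold for every positional scoring rule.
\begin{enumerate}
\item A profile in which one candidate leads all others by more than
$c(\alpha_1-\alpha_m)$ is $c$-collusion-proof.
\item If $c\ge2$ and, for each candidate, $c$ new voters can make that
candidate lose, then the profile is not $c$-collusion-proof.
\item If $c>n$, then $c$ new voters can make any given candidate lose. Hence no
profile is $c$-collusion-proof.
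\end{enumerate}
\end{proposition}
\begin{proof}
In the first case the new voters cannot change the winner. In the second case,
give two new voters opposite preferences. Some outcome other than the truthful
one is attainable, and one of these two voters prefers it.

For the third claim take candidates $a\ne b$. Let $n$ new voters repeat the
existing votes with $a$ and $b$ interchanged, and let the others rank $b$ first
and $a$ last. Then $b$ has more points than $a$. \qed
\end{proof}

The IC half of the next proposition is standard. The ISC half extends the
$o(n)$-collusion-proofness results of \cite{dn} from $k$-approval to all real
score vectors.

\begin{proposition}\label{prop:voters}
Fix $m$ and a score vector. The probability that a profile is not
$c$-collusion-proof is $O(c/\sqrt n)$ under IC and $O(c/n)$ under ISC.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:basic} it suffices to bound, for candidates $i\ne j$,
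the probability that their scores satisfy $|x_i-x_j|\le c(\alpha_1-\alpha_m)$.
Under IC the Berry--Esseen theorem gives the bound.

For ISC, let $U$ be the set of rearrangements of $\alpha$. The group generated
by $U-\alpha$ is free abelian of some rank $r\ge1$; fix a basis. In these
coordinates $S^n([m])-n\alpha$ lies in a box of side $O(n)$. It has at least
$\binom{n+r}{r}$ elements, because $U-\alpha$ contains $0$ and $r$ elements that
are independent over $\Z$. The difference $x_i-x_j$ is a non-constant affine
function of the coordinates. So only $O(cn^{r-1})$ points of the box satisfy the
inequality. \qed
\end{proof}

Hence every positional scoring rule is asymptotically $c$-collusion-proof on
voters under both cultures.

\subsection{The Grid Rule}\label{sec:rule}

Fix $\eta$, an integer $s\ge120/\eta$ and an irrational $p\in(0,\frac1{2s})$.
Put $\eps=1/100$ and $R=\eps/16$. Our score vector is a small perturbation of
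\begin{equation}\label{eq:nominal}
\Bigl(1,\ \underbrace{\tfrac1s,\dots,\tfrac1s}_{(sp+o(1))m},\ 0,\dots,0\Bigr).
\end{equation}
We call the entries of \eqref{eq:nominal} the \emph{nominal} values.

The idea is that ISC counts each scoring profile once, however many voting
profiles produce it. We arrange that a first place given to a typical candidate
produces no new score, because the same score can also be reached with lower
places. Candidates whose scores force them to have first places are much more
constrained. Among the ways of having such candidates, giving nearly all first
places to one of them produces by far the most scoring profiles.

The construction has an integer parameter $A\ge2$, which will eventually grow
slowly with $m$. Put $L=A!$ and define $v_1,\dots,v_{A^2}>0$ by
\[
\sum_{\ell=q}^{A^2}v_\ell=\frac{\eps}{s\sqrt q}\qquad(1\le q\le A^2).
\]
Then
\begin{equation}\label{eq:v}
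\frac{\eps}{6s\,\ell^{3/2}}\le v_\ell\le\frac{\eps}{2s\,\ell^{3/2}}
\quad(\ell<A^2),\qquad
\frac sa\sum_{\ell<a^2}\ell v_\ell\le\eps\quad(2\le a\le A).
\end{equation}
Sums over $\ell$ are always restricted to $[A^2]$. For $i\in[s]$ and
$\ell\in[A^2]$ take a grid $G_{i,\ell}$ with $L$ horizontal lines and $\ell$
columns. The grids with the same $i$ form \emph{family $i$}. Let
$N_\ell=\lceil m^{v_\ell/L}\rceil$.

\subsubsection*{Tokens.}
A \emph{token} covers some cells. It has an entry from $\{0,\dots,N_\ell\}$ in
each covered cell of $G_{i,\ell}$, and the entry $0$ in every uncovered cell.
Tokens have the following types.
\begin{itemize}
\item A token of \emph{type $0$} selects and covers one column in every grid.
\item A token of \emph{type $i\in[s]$} selects and covers one column in every
grid outside family $i$.
\item For $2\le a\le A$, divide the $L$ lines into $a$ consecutive blocks of
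equal size. A token of \emph{band type} $\rho=(a,j)$, where $j\in[a]$, covers the
$j$-th block in every grid with fewer than $a^2$ columns. Its \emph{scale} is
$a$.
\end{itemize}
There is one further token, the \emph{blank}, which covers nothing. Let $W_\tau$
be the set of all tokens of a non-blank type $\tau$, and let
$W=\bigcup_\tau W_\tau$. For fixed $A$, \eqref{eq:v} and
$s\sum_\ell v_\ell=\eps$ give $|W|=O(m^\eps)$.

We identify tokens with vectors in $\Z^D$, where $D$ does not depend on $m$.
There is a \emph{type coordinate} for each non-blank type other than $0$, which
indicates whether the token has that type. There is a \emph{column coordinate}
for each column except the first of each grid, which indicates whether the token
selects that column. There is a \emph{cell coordinate} for each cell, which
holds the entry. The blank is the vector with $1$ in the type coordinates
$1,\dots,s$ and $0$ elsewhere.

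\subsubsection*{The score vector.}
Put $f_i=p$ for $i\in[s]$ and $f_\rho=m^{-R}$ for each band type, and choose
$f_0$ so that $\sum_\tau f_\tau=1$. For large $m$ we have $f_0>1/2$. Choose
positive integers $\mu(w)$ with
\[
\sum_{w\in W}\mu(w)=m-1,\qquad
\Bigl|\mu(w)-\frac{mf_\tau}{|W_\tau|}\Bigr|\le2\quad(w\in W_\tau),
\]
and let $\mu(\text{blank})=1$. Define
\[
\psi(y)=\frac{y_1+\dots+y_s}{s}+\zeta\cdot y ,
\]
where $y_1,\dots,y_s$ are the type coordinates $1,\dots,s$. The vector $\zeta$
is positive and so small that $\zeta\cdot w\le1/m$ for every token $w$. It is
chosen so that the coefficients of $\psi$ are linearly independent over
$\mathbb Q$. Thus $\psi$ is injective on $\Z^D$.

The \emph{grid vector} $\alpha^{A,m}$ lists the numbers $\psi(w)$, each $\mu(w)$
times, in non-increasing order. The blank has nominal value $1$, the types
$1,\dots,s$ have nominal value $1/s$, and the other types have nominal value
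$0$.

\subsection{The Grid Rule under ISC}\label{sec:isc}

Here and in the appendix we assume
\[
n\ge n_0\qquad\text{and}\qquad A\ge4\sqrt n+1 .
\]
The integer $n_0$ is sufficiently large in terms of $\eta,s,p$ only; in
particular it does not depend on $A$. Asymptotic notation refers to
$m\to\infty$, and its constants may depend on $\eta,s,p,A,n$.

A \emph{bundle} is a vector that is a sum of $n$ tokens, and such a list of
tokens is a \emph{representation} of it. Its \emph{shape} $(h,k)$ consists of
its type coordinates, $h=(h_1,\dots,h_s)$ and $k=(k_\rho)_\rho$. We write $|h|$
and $|k|$ for their sums. In every representation, exactly
\[
t_i=n-|k|-h_i
\]
tokens select columns in family $i$. The shape also determines the fraction
$u_\ell$ of the lines of $G_{i,\ell}$ that are covered by band tokens.

A shape or bundle is \emph{ordinary} if $|h|+|k|\le n$, and \emph{exceptional}
otherwise. Its \emph{demand} is
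\[
d=\frac{(|h|+|k|-n)_+}{s-1}.
\]
A blank contributes $s$ to $|h|+|k|$, and any other token contributes at most
$1$. So every representation contains at least $d$ blanks.

An $m$-tuple of bundles is \emph{feasible} if its members have representations
that together use each token $w$ exactly $n\mu(w)$ times. All feasible tuples
have the same sum $\sigma=n\sum_w\mu(w)w$, where the blank is included.

\begin{lemma}\label{lem:bundles}
\begin{enumerate}
\item Fix a list of $n$ token types, possibly with blanks, whose shape is
$(h,k)$. Every bundle of this shape has a representation with these types. The
number of bundles of this shape is $\Theta(m^V)$, where
\[
V=\sum_{i=1}^s\sum_\ell v_\ell\bigl[\min(t_i,\ell)+u_\ell(\ell-t_i)_+\bigr].
\]
\item Applying $\psi$ to each member gives a bijection from the feasible tuples
to $S^n([m])$.
\end{enumerate}
\end{lemma}

Since the sum of a feasible tuple is fixed, we may subtract any affine function
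of the shape from $V$ when comparing numbers of tuples. We now choose this
function. Put
\[
T=n-\lfloor pn\rfloor,\qquad \lambda=\sum_{\ell\ge T}v_\ell,\qquad
\beta_{(a,j)}=\frac sa\sum_{T\le\ell<a^2}v_\ell(\ell-T),
\]
\[
F=V-s\sum_{\ell<T}\ell v_\ell-\lambda\sum_it_i-\sum_\rho\beta_\rho k_\rho .
\]
Let $\delta_\rho$ be the maximum of $F$ over the ordinary shapes with
$k_\rho=|k|=1$. The \emph{exponent} of a shape is
\[
H=F-\sum_\rho(\delta_\rho+R)k_\rho .
\]
Thus $H-V$ is an affine function of the shape. Also, the maximum of $H$ over the
ordinary shapes with $k_\rho=|k|=1$ is $-R$.

A shape is \emph{central} if $k=0$ and every $h_i$ is $\lfloor pn\rfloor$ or
$\lfloor pn\rfloor+1$. Central shapes are ordinary. Let $a^*=\lceil4\sqrt
T\rceil\le A$. The \emph{leader shape} is the shape of $n-a^*$ blanks together
with one token of each of the $a^*$ band types of scale $a^*$. It is
exceptional, and we denote its exponent by $H^*$. The next lemma is the key
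estimate.

\begin{lemma}\label{lem:exponents}
\begin{enumerate}
\item If $k=0$, then $H\le0$, with equality exactly for the central shapes.
\item For every band type, $0\le\delta_\rho\le\eps T^{-1/8}/4$.
\item Every ordinary shape with $|k|\ge2$ has $H<-R$.
\item Suppose that $g\ge0$ exceptional shapes have total demand at most $n$, and
that each has demand at most $(1-\eta)n$. Then their exponents satisfy
$g+H_1+\dots+H_g\le H^*$.
\end{enumerate}
\end{lemma}

Given positive numbers $\xi_\tau$ for the types $\tau\ne0$, define the
\emph{weight} of a bundle $y$ of shape $(h,k)$ by
\[
\omega(y)=m^{H-V}\prod_i\xi_i^{h_i}\prod_\rho\xi_\rho^{k_\rho}.
\]
Let $Z$ be the total weight of the ordinary bundles, and let $\nu=\omega/Z$ be
the resulting probability distribution on them.

\begin{lemma}\label{lem:tilt}
There are $\xi_\tau=\Theta(1)$ such that $\E_\nu h_i=nf_i$ and
$\E_\nu k_\rho=nf_\rho$ for all $i$ and $\rho$. For this choice, the bundles of a
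given shape have total weight $\Theta(m^H)$, we have $Z=\Theta(1)$, and the
central shapes have $\nu$-probability $1-o(1)$.
\end{lemma}

Fix this choice, and let $Y_1,Y_2,\dots$ be independent with distribution $\nu$.
The next lemma deals with the constraint on the sum of a feasible tuple. The one
after it says that, for tuples with a leader, the other constraints are almost
always satisfiable.

\begin{lemma}\label{lem:llt}
There are numbers $P_m=\Omega(m^{-D})$ such that
\[
\Pr[Y_1+\dots+Y_{m'}=z]=(1+o(1))P_m
\]
uniformly for $m-n\le m'\le m$ and $z\in\Z^D$ with $\|z-\sigma\|=O(m^\eps)$.
\end{lemma}

\begin{lemma}\label{lem:feasible}
Uniformly over the bundles $y^*$ of the leader shape,
\[
\Pr[(y^*,Y_1,\dots,Y_{m-1})\text{ is feasible}]=(1+o(1))P_m .
\]
\end{lemma}

\begin{theorem}\label{thm:isc}
Let $n\ge n_0$ and $A\ge4\sqrt n+1$ be fixed. For the score vector
$\alpha^{A,m}$, all but an $O(1/m)$ fraction of the scoring profiles in
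$S^n([m])$ have the following property. Some candidate is ranked first by more
than $(1-\eta)n$ voters in every voting profile that produces these scores.
\end{theorem}
\begin{proof}
Let $\mathcal S$ be the set of feasible tuples. Let $\mathcal B\subseteq\mathcal
S$ consist of those in which every demand is at most $(1-\eta)n$. The blank
occupies the first position of the score vector. So by
Lemma~\ref{lem:bundles} it suffices to prove $|\mathcal B|/|\mathcal S|=O(1/m)$.

The function $\log\omega$ is affine. Hence $\prod_{j=1}^m\omega(y_j)$ has the
same value $\omega_0$ for all $(y_1,\dots,y_m)\in\mathcal S$.

For a lower bound on $|\mathcal S|$, count the tuples with one bundle of the
leader shape and $m-1$ ordinary bundles. The leader has $m$ possible places.
Lemmas~\ref{lem:tilt} and~\ref{lem:feasible} give
\[
\omega_0|\mathcal S|\ \ge\ m\cdot\Omega(m^{H^*})\cdot Z^{m-1}P_m
\ =\ \Omega\bigl(m^{1+H^*}Z^mP_m\bigr).
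\]

A tuple in $\mathcal B$ uses $n$ blanks. So it has $g\le n$ exceptional members,
and their total demand is at most $n$. There are $O(1)$ choices for $g$ and for
their shapes, and at most $m^g$ choices for their places. Once these bundles are
fixed, the $m-g$ ordinary bundles have a prescribed sum within $O(m^\eps)$ of
$\sigma$. Lemmas~\ref{lem:tilt}, \ref{lem:llt} and~\ref{lem:exponents}(4) give
\[
\omega_0|\mathcal B|\ \le\sum_{g,\ \text{shapes}}
O\bigl(m^{g+H_1+\dots+H_g}Z^{m-g}P_m\bigr)\ =\ O\bigl(m^{H^*}Z^mP_m\bigr).
\]
Dividing the two bounds proves the theorem. \qed
\end{proof}

\subsection{Separating the Two Cultures}

\begin{proof}[of Theorem~\ref{thm:main}]
For each $A$, only finitely many $n\ge n_0$ satisfy $4\sqrt n+1\le A$. We can
therefore choose an increasing sequence $m_A$ such that the following hold for
all $m\ge m_A$. The vector $\alpha^{A,m}$ is defined. The fraction of its entries
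with nominal value $1/s$ is within $1/A$ of $sp$. For all these $n$, the fraction
of scoring profiles excluded in Theorem~\ref{thm:isc} is at most $1/A$.

Our rule uses $\alpha^{A,m}$ when $m_A\le m<m_{A+1}$, and plurality for the
finitely many smaller $m$. It does not depend on $n$. Now fix $n\ge n_0$.

\medskip\noindent\emph{ISC.}
With probability tending to $1$, one candidate has more than $(1-\eta)n$ first
places, and hence more than $(1-\eta)n$ points. For large $m$ every other
candidate then has at most
\[
\eta n+\frac ns+\frac nm<\frac32\eta n
\]
points. The lead exceeds $(1-3\eta)n(1+1/m)$ for large $m$, so
Proposition~\ref{prop:basic}(1) applies.

\medskip\noindent\emph{IC.}
Fix $c\ge1$. Nominal scores are multiples of $1/s$, and true scores exceed them
by between $0$ and $(n+c)/m$. So for large $m$ a strict inequality between
nominal scores also holds between true scores. All scores below are nominal.

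Call the candidates ranked first by the existing voters \emph{favourites}. With
probability tending to $1$, the $n$ favourites are distinct. The scores of any
two fixed candidates, multiplied by $s$, converge in distribution to independent
$\mathrm{Bin}(n,sp)$ variables. Since $sp<1/2$, we have
$\Pr[\mathrm{Bin}(n,sp)>3n/4]\le4/n$. By Chebyshev's inequality, the following
also hold with probability tending to $1$.
\begin{itemize}
\item At least two non-favourites score $n/s$, and some non-favourite scores
$(n-1)/s$.
\item More than $2m/3$ candidates are \emph{weak}, meaning that they score at
most $3n/(4s)$.
\end{itemize}
Consider such a profile. Its highest score $M$ satisfies
$n/s\le M\le1+(n-1)/s$.

Suppose that the new voters rank a non-favourite $b$ first and the favourites
last. Then $b$ gains $c$ points, the favourites finish with at most $M$, and all
other candidates finish with at most $(n+c)/s$. So $b$ becomes the unique winner
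if its score was $n/s$. It also does so if its score was $(n-1)/s$ and $M=n/s$.
In particular, either of two candidates can be made the unique winner. By
Proposition~\ref{prop:basic}(2), this settles every $c\ge2$.

Finally let $c<n/(4s)$, which includes $c=1$. By the previous paragraph there is
a candidate $b$ that can be made the unique winner, is not weak, and scores less
than $M$. Let every new voter prefer the weak candidates most, then $b$, then the
rest. If they vote truthfully, each weak candidate finishes with at most
$3n/(4s)+c<M$. Candidate $b$ is ranked below position $2m/3$, gains nothing, and
also finishes below $M$. So the truthful winner is worse than $b$ for every new
voter, and all of them gain by electing $b$. \qed
\end{proof}

\section{Discussion and Future Work}

Under ISC, a positional scoring rule with many candidates can withstand a
coalition almost as large as the electorate, even though under IC it almost
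never withstands one voter. The separation does not rest on the exact definition
of collusion-proofness. Under ISC the coalition cannot change the winner at all.
Under IC, once $n>4sc$, there is a deviation that benefits all its members. It
does not rest on irrational scores either. We only use that $\psi$ is injective
on the finitely many bundles with $n\le A^2$, so its coefficients can be taken
rational.

For fixed $n$ and large $m$, our perturbation of \eqref{eq:nominal} affects the
winner only by breaking ties. The proof of the ISC guarantee nevertheless relies
on its arithmetic. This suggests caution in reading a guarantee under ISC as a
guarantee about how a rule chooses winners.

The rule is artificial, our $n_0$ is very large, and we claim no rate of
convergence in Theorem~\ref{thm:main}. It would be interesting to find the least
$n$ at which the cultures can be separated in this way, and natural conditions on
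score vectors under which they agree. We have also not addressed the converse
implication on candidates, from IC to ISC.

\newpage
\appendix
\section{Appendix}

\subsection{Counting Bundles}

\begin{proof}[of Lemma~\ref{lem:bundles}]
(1) A sum of tokens of the given types is specified by two choices. First, each
grid $G_{i,\ell}$ has a multiset of $t_i$ selected columns. Second, each cell has
an entry in $\{0,\dots,\kappa N_\ell\}$, where $\kappa$ is the multiplicity of its
column plus the number of band tokens that cover it. All such choices occur, and
they give distinct vectors. This description depends only on the shape, which
proves the first claim.

A multiset with $j$ distinct columns leaves $L(j+u_\ell(\ell-j))$ cells of the
grid with $\kappa\ge1$. It therefore allows
\begin{equation}\label{eq:gridcount}
\Theta\bigl(m^{v_\ell(j+u_\ell(\ell-j))}\bigr)
\end{equation}
choices of entries. There are $O(1)$ multisets, and the exponent is largest for
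$j=\min(t_i,\ell)$. Multiplying over the grids gives $\Theta(m^V)$.

(2) Label the positions of the score vector by their tokens. A voting profile
then gives a feasible tuple whose image under $\psi$ is its scoring profile.

For the converse we use a matching argument that is standard for scoring rules
(compare \cite{xcp}). Given a feasible tuple, divide the $n\mu(w)$ uses of each
token $w$ equally among its $\mu(w)$ positions. This gives an $n$-regular
bipartite multigraph between candidates and positions. By K\H{o}nig's theorem its
edges split into $n$ perfect matchings, and these are the votes. Finally, $\psi$
is injective. \qed
\end{proof}

\subsection{The Exponents}

\begin{proof}[of Lemma~\ref{lem:exponents}]
Note that $(1-\frac1{2s})n\le T\le n<A^2$. Since
$\min(t,\ell)=\ell-(\ell-t)_+=t-(t-\ell)_+$, we have
\begin{equation}\label{eq:F}
\begin{split}
F+\sum_\rho\beta_\rho k_\rho=\sum_i\Bigl(&\sum_{\ell\ge T}v_\ell
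\bigl[u_\ell(\ell-t_i)_+-(t_i-\ell)_+\bigr]\\
&-\sum_{\ell<T}v_\ell(1-u_\ell)(\ell-t_i)_+\Bigr).
\end{split}
\end{equation}
If $k=0$, the right side is at most $0$. It vanishes exactly when every $t_i$ is
$T-1$ or $T$. This proves (1).

\medskip\noindent\emph{General bounds.}
For a shape, define
\[
\gamma=\frac1{sT}\sum_i(T-t_i)_+\in[0,1],\qquad
\Lambda(a)=\sum_i\sum_{a^2\le\ell<T}v_\ell(\ell-t_i)_+ .
\]
For $q\in[L]$, let $a_q$ be the largest scale of a band token of the shape whose
block contains line $q$, or $0$ if there is none. Then $u_\ell$ is the fraction of
$q$ with $a_q^2>\ell$. A block of scale $a$ contains a fraction $1/a$ of the
lines. Therefore
\[
\frac1L\sum_qa_q\le|k|,\qquad
s\sum_{\ell\ge T}v_\ell u_\ell(\ell-T)\le\sum_\rho\beta_\rho k_\rho .
\]
For $\ell\ge T$ we have $(\ell-t_i)_+\le(\ell-T)+(T-t_i)_+$. Also
$\sum_{T\le\ell<a^2}v_\ell=\frac\eps s(T^{-1/2}-1/a)_+$. So \eqref{eq:F} gives
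\begin{equation}\label{eq:line}
F\le\frac1L\sum_q\Bigl[\eps\gamma\bigl(\sqrt T-T/a_q\bigr)_+-\Lambda(a_q)\Bigr],
\end{equation}
where the first term is read as $0$ if $a_q=0$. Since $\sqrt T-T/a\le a/4$, it
follows that
\begin{equation}\label{eq:crude}
F\le\eps\sqrt T\qquad\text{and}\qquad F\le\eps\gamma|k|/4 .
\end{equation}

Some $i$ has $T-t_i\ge\gamma T$ when $\gamma>0$. If $\gamma T\ge4$, the interval
$[T-\gamma T/2,T)$ contains at least $\gamma T/4$ integers $\ell$, and each has
$\ell-t_i\ge\gamma T/2$. By \eqref{eq:v},
\begin{equation}\label{eq:loss}
\Lambda(a)\ge\frac{\eps\gamma^2\sqrt T}{48s}
\qquad\text{if }a\le\sqrt T/2\text{ and }\gamma T\ge4 .
\end{equation}

Finally, $sT\gamma\le\sum_i(n-t_i)=|h|+s|k|\le n+(s-1)(d+|k|)$. Using $d\le n$,
$1/T\le(1+1/s)/n$ and $n\ge n_0$, we obtain
\begin{equation}\label{eq:gamma}
\gamma\le\frac dn+\frac3s\qquad\text{if }|k|\le17\sqrt T .
\end{equation}

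\medskip\noindent\emph{Proof of (2).}
The shape with $k_\rho=|k|=1$ and all $t_i=T$ is ordinary, and it has $F=0$ by
\eqref{eq:F}. So $\delta_\rho\ge0$. For any shape with $|k|=1$, at least half of
the $a_q$ are $0$. Then \eqref{eq:line} gives $F\le\eps\gamma/4-\Lambda(0)/2$. If
$\gamma\ge T^{-1/8}$, this is negative by \eqref{eq:loss} and $n\ge n_0$.
Otherwise it is at most $\eps T^{-1/8}/4$.

\medskip\noindent\emph{Proof of (3).}
By (2), every shape has $H\le F-R|k|$. Since $\eps=16R$, \eqref{eq:crude} gives
\begin{equation}\label{eq:many}
H<-R\sqrt T\qquad\text{if }|k|>17\sqrt T .
\end{equation}
An ordinary shape with $2\le|k|\le17\sqrt T$ has $\gamma\le1/10$ by
\eqref{eq:gamma}. Hence $H\le|k|(\eps/40-R)=-\frac35R|k|<-R$.

\medskip\noindent\emph{Proof of (4).}
The leader shape has all $t_i=0$. It has $u_\ell=1$ for $\ell<(a^*)^2$ and
$u_\ell=0$ otherwise. By \eqref{eq:F} it has
$F=\eps(\sqrt T-T/a^*)\ge\frac34\eps\sqrt T$. By (2) and $n\ge n_0$,
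\begin{equation}\label{eq:leader}
H^*\ge\tfrac34\eps\sqrt T-(4\sqrt T+1)\bigl(R+\eps T^{-1/8}/4\bigr)
\ge\eps\sqrt T\Bigl(\frac12-\frac\eta{32}\Bigr).
\end{equation}

Now consider an exceptional shape. It has
\[
sT\gamma\ge\sum_i(T-t_i)=sT-sn+s|k|+|h|>sT-(s-1)n\ge n/2,
\]
so $\gamma\ge1/(2s)$. By \eqref{eq:line} and $\frac1L\sum_qa_q\le|k|$,
\[
H\le\max_{0\le a\le A}
\Bigl[\eps\gamma\bigl(\sqrt T-T/a\bigr)_+-\Lambda(a)-Ra\Bigr].
\]
We bound the bracket in three ranges.
\begin{itemize}
\item For $a\le\sqrt T/2$ it is at most $-\eps\sqrt T/(192s^3)$, by
\eqref{eq:loss}.
\item For $\sqrt T/2<a\le\sqrt T$ it is at most $-R\sqrt T/2$.
\item For $a>\sqrt T$ it is at most $\eps\sqrt T(\gamma-\sqrt\gamma/2)$, because
$\eps\gamma T/a+Ra\ge\frac12\eps\sqrt{\gamma T}$. If $\gamma\le1/5$, this is at
most $-\eps\sqrt T/(20\sqrt{2s})$.
\end{itemize}
Together with \eqref{eq:many} and $n\ge n_0$, this shows that an exceptional shape
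with $1+H>0$ satisfies
\[
|k|\le17\sqrt T,\qquad\gamma>\tfrac15,\qquad
H\le\eps\sqrt T\,\gamma\Bigl(1-\frac1{2\sqrt\gamma}\Bigr).
\]

In proving (4) we may discard the shapes with $1+H\le0$. By \eqref{eq:gamma},
each remaining shape has demand greater than $n/6$, so at most five remain. Again
by \eqref{eq:gamma}, their values of $\gamma$ sum to at most $1+15/s$, and each is
at most $1-\eta+3/s\le1-\eta/2$. The last bound gives
$1-1/(2\sqrt\gamma)\le\frac12-\frac\eta8$. Since $s\ge120/\eta$,
\[
\sum_{j=1}^g(1+H_j)
\le5+\eps\sqrt T\Bigl(1+\frac{15}s\Bigr)\Bigl(\frac12-\frac\eta8\Bigr)
\le5+\eps\sqrt T\Bigl(\frac12-\frac\eta{16}\Bigr).
\]
By \eqref{eq:leader} and $n\ge n_0$, this is at most $H^*$. None of the conditions
imposed on $n_0$ involves $A$. \qed
\end{proof}

We record a consequence of \eqref{eq:v} and Lemma~\ref{lem:exponents}(2):
\begin{equation}\label{eq:price}
\beta_\rho+\delta_\rho+R\le2\eps .
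\end{equation}

\subsection{The Distribution on Ordinary Bundles}

\begin{proof}[of Lemma~\ref{lem:tilt}]
We use the Poincar\'e--Miranda theorem. It says that a continuous map from a box
in $\mathbb R^q$ to $\mathbb R^q$ has a zero if, for each $j$, its $j$-th
component is negative on the lower $j$-th face and positive on the upper $j$-th
face.

By Lemma~\ref{lem:bundles}, the total weight of a shape is within a factor $C$ of
$m^H\prod_i\xi_i^{h_i}\prod_\rho\xi_\rho^{k_\rho}$, where $C$ depends on neither
$m$ nor $\xi$. Consider the box $\xi_i\in[1/K,K]$, $\xi_\rho\in[1/K',K']$, for
constants $K,K'$ to be chosen. There are finitely many shapes, and their
exponents do not depend on $m$. By Lemma~\ref{lem:exponents}, every ordinary shape
that is not central has $H<0$. So the central shapes have probability $1-o(1)$,
uniformly on the box.

Given that the shape is central, the odds of $h_i=\lfloor pn\rfloor+1$ against
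$h_i=\lfloor pn\rfloor$ lie between $\xi_i/C^2$ and $C^2\xi_i$. The number $pn$ is
not an integer. We can therefore choose $K$, independently of $K'$, so that for
large $m$ the quantity $\E_\nu h_i-pn$ is negative when $\xi_i=1/K$ and positive
when $\xi_i=K$.

Among the ordinary shapes with $k_\rho\ge1$, the largest exponent is $-R$. By
Lemma~\ref{lem:exponents}(3), it is attained only when $|k|=1$. Hence
\[
m^R\,\E_\nu k_\rho=\Theta(\xi_\rho)+o(1),
\]
where the constants in $\Theta$ depend on $K$ but not on $K'$. So for a large
enough $K'$ and large $m$, the quantity $m^R\E_\nu k_\rho-n$ is negative when
$\xi_\rho=1/K'$ and positive when $\xi_\rho=K'$.

The theorem now gives the required $\xi$ in the box. The other claims follow from
the estimates above. \qed
\end{proof}

Call two tokens of $W$, possibly equal, \emph{close} if their entries differ by at
most $2$ in every cell.

\begin{lemma}\label{lem:rep}
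There is a random list of $n$ tokens of $W$ with the following properties.
\begin{enumerate}
\item Its sum has distribution $\nu$.
\item Each $w\in W_\tau$ occurs $nf_\tau/|W_\tau|$ times in expectation.
\item Any given close pair occurs, in two distinct places of the list, with
probability $\Omega(m^{-7\eps})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw a shape $(h,k)$ according to $\nu$. Take $h_i$ tokens of type $i$, $k_\rho$
of type $\rho$, and $n-|h|-|k|$ of type $0$. Given the shape, $\nu$ is uniform.
Draw the multisets of columns with the distribution that they have in a uniform
bundle of this shape. They are independent across the grids, and the distribution
of each is invariant under permutations of the columns. Independently in each
grid, deal the columns in uniformly random order to the tokens that select a
column there.

For each cell of $G_{i,\ell}$, independently draw $U$ uniformly from $[0,1]$. Give
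the $\kappa$ tokens that cover the cell conditionally independent
$\mathrm{Bin}(N_\ell,U)$ entries. By Bayes' classical observation,
$\mathrm{Bin}(N,U)$ is uniform on $\{0,\dots,N\}$ for every $N$. So the total entry
is uniform on $\{0,\dots,\kappa N_\ell\}$, which proves (1). Each single entry is
uniform too, so each token of type $\tau$ is uniform on $W_\tau$. With
Lemma~\ref{lem:tilt} this proves (2).

For (3), take the shape in which $k$ counts the band tokens of the pair and all
$t_i=T$. It is ordinary, and it has at least two tokens of each of the types
$0,\dots,s$. The right side of \eqref{eq:F} is non-negative for this shape. By
\eqref{eq:price}, its exponent is at least $-4\eps$. So it is drawn with
probability $\Omega(m^{-4\eps})$.

Fix two places of the list that have the required types. In each grid
$G_{i,\ell}$, some multiset of $T$ columns contains the columns selected by the
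pair, with multiplicity, and has at least $\min(T,\ell)-1$ distinct members. By
\eqref{eq:gridcount} it is drawn with probability $\Omega(m^{-v_\ell})$. So the two
places receive the correct columns in all grids with probability
$\Omega(m^{-\eps})$.

Write $N=N_\ell$. A cell covered by just one token of the pair gets the correct
entry with probability $1/(N+1)$. In a cell covered by both, the sum of the two
entries is uniform on $2N+1$ values. Given the sum, the probability of the entries
$(x,x')$ is proportional to $\binom Nx\binom N{x'}$. A most even split is most
likely, so it has probability at least $1/(N+1)$. A split $(x+1,x-1)$ has at least
a quarter of the probability of $(x,x)$, since the ratio is
$\frac{x}{x+1}\cdot\frac{N-x}{N-x+1}$. The pair is close, so both entries are
correct with probability $\Omega(N^{-2})$. Multiplying over the cells gives
$\Omega(|W|^{-2})=\Omega(m^{-2\eps})$. This proves (3). \qed
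\end{proof}

For every coordinate of $\Z^D$, with unit vector $e$, fix a token $w_e$ of type
$0$, with all entries $0$, such that $w_e+e\in W$. For a type or column coordinate
we take the zero vector. For a cell coordinate we take a token that selects the
column of that cell.

\begin{proof}[of Lemma~\ref{lem:llt}]
Let $Y$ have distribution $\nu$, characteristic function $\phi$ and covariance
matrix $\Sigma$. We have $\|Y\|=O(m^\eps)$. Lemma~\ref{lem:rep}(2) and the choice
of $\mu$ give $\|\sigma-m\E Y\|=O(m^{2\eps})$.

Fix a unit vector $e$. By Lemma~\ref{lem:rep}(2), the random list contains $w_e$
with probability $\Omega(m^{-\eps})$. If it does and its sum is $y$, then $y+e$ is
also an ordinary bundle. For a column or cell coordinate, $\nu(y+e)=\nu(y)$. For a
type coordinate, the ratio $\nu(y+e)/\nu(y)$ is $\xi_im^\lambda$ or
$\xi_\rho m^{s\lambda-\beta_\rho-\delta_\rho-R}$. By \eqref{eq:price}, it is
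$\Omega(m^{-2\eps})$ in all cases. Hence the function
$\chi(y)=\frac12\min(\nu(y),\nu(y+e))$ has total mass $\Omega(m^{-3\eps})$.

Since $\nu(y)\ge\chi(y)+\chi(y-e)$ for all $y$,
\[
|\phi(\theta)|\le1-\bigl(2-|1+\exp(\mathrm i\,\theta\cdot e)|\bigr)\sum_y\chi(y).
\]
Apply this to a coordinate of $\theta$ of largest absolute value. For some
constant $c_1>0$ we get
\begin{equation}\label{eq:char}
|\phi(\theta)|\le\exp\bigl(-c_1m^{-3\eps}\|\theta\|^2\bigr)
\qquad(\theta\in[-\pi,\pi]^D).
\end{equation}
Letting $\theta\to0$ shows that all eigenvalues of $\Sigma$ are
$\Omega(m^{-3\eps})$. They are also $O(m^{2\eps})$.

By Fourier inversion, the probability in the lemma equals
\[
(2\pi)^{-D}\int_{[-\pi,\pi]^D}\phi(\theta)^{m'}
\exp(-\mathrm i\,\theta\cdot z)\,d\theta .
\]
For $\|\theta\|\le m^{-0.4}$, Taylor expansion of $\log\phi$ shows that the
integrand is
\[
\exp\Bigl(-\tfrac m2\theta^{\mathsf T}\Sigma\theta
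+O(m^{3\eps-0.2})+O(m^{2\eps-0.4})\Bigr)
=(1+o(1))\exp\bigl(-\tfrac m2\theta^{\mathsf T}\Sigma\theta\bigr).
\]
By \eqref{eq:char}, the region $\|\theta\|>m^{-0.4}$ contributes at most
$\exp(-\Omega(m^{0.17}))$. By the eigenvalue bound, the same is true for the
integral of the Gaussian over that region of $\mathbb R^D$. The lemma follows with
$P_m=(2\pi m)^{-D/2}(\det\Sigma)^{-1/2}=\Omega(m^{-D})$. \qed
\end{proof}

\subsection{Correcting the Token Counts}

An \emph{exchange} replaces a close pair of tokens by another close pair with the
same sum. It changes a representation without changing the bundle. Write $[w]$ for
the basis vector of $\Z^W$ indexed by $w$. We identify an exchange with the vector
$[w_3]+[w_4]-[w_1]-[w_2]$ by which it changes the token counts. The negative of an
exchange is again an exchange.

\begin{lemma}\label{lem:exchange}
Suppose that $\Delta\in\Z^W$ satisfies $\sum_w\Delta(w)=0$ and
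$\sum_w\Delta(w)w=0$. Then $\Delta$ is a sum of $O(m^{2\eps}\|\Delta\|_1)$
exchanges.
\end{lemma}
\begin{proof}
Let $e$ be a column or cell unit vector, and put $\Gamma_e=[w_e+e]-[w_e]$. Suppose
that $w$ and $w+e$ lie in $W$. Obtain $w'$ from $w$ by lowering each positive entry
by $1$. Then $w'$ and $w'+e$ also lie in $W$. (If $e$ is a column vector, then $w$
and $w+e$ have the same entries but select different columns of one grid, so their
entries in that grid are all $0$.)

The pairs $(w+e,w')$ and $(w,w'+e)$ are close and have the same sum. So
$[w+e]-[w]$ and $[w'+e]-[w']$ differ by an exchange. After $O(m^\eps)$ such steps
we reach a token $w''$ with all entries $0$. The pairs $(w''+e,w_e)$ and
$(w'',w_e+e)$ give one more exchange. Hence $[w+e]-[w]$ differs from $\Gamma_e$ by
$O(m^\eps)$ exchanges.

Let $o_\tau$ be the token of type $\tau$ whose column and cell coordinates are all
$0$. Every $w\in W_\tau$ is reached from $o_\tau$ by $O(m^\eps)$ unit steps inside
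$W_\tau$, first setting the columns and then raising the entries. So $[w]$ differs
by $O(m^{2\eps})$ exchanges from
\[
[o_\tau]+\sum_e(w\cdot e)\,\Gamma_e ,
\]
where $e$ runs over the column and cell unit vectors.

Multiply this expression by $\Delta(w)$ and sum over $w$. The coefficients of the
$\Gamma_e$, and of the $[o_\tau]$ with $\tau\ne0$, vanish because
$\sum_w\Delta(w)w=0$. The coefficient of $[o_0]$ then vanishes because
$\sum_w\Delta(w)=0$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:feasible}]
Feasibility requires $Y_1+\dots+Y_{m-1}=\sigma-y^*$. By Lemma~\ref{lem:llt}, this
event has probability $(1+o(1))P_m$.

Generate the $Y_j$ as the sums of independent lists from Lemma~\ref{lem:rep}. By
the Hoeffding and Chernoff bounds and a union bound, the following all hold except
with probability $\exp(-\Omega(m^{0.2}))=o(P_m)$.
\begin{itemize}
\item Each $w\in W$ is used $n\mu(w)+O(m^{0.6})$ times.
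\item Each close pair occurs in at least $m^{0.9}$ lists. Here we use
$1-7\eps>0.9$.
\item At least $a^*$ of the $Y_j$ have a central shape.
\end{itemize}
It suffices to show that these three properties and the condition on the sum imply
feasibility.

Represent $y^*$ by $n-a^*$ blanks and $a^*$ band tokens. A central bundle has all
$h_i\ge1$. By Lemma~\ref{lem:bundles}(1), it has a representation with one blank,
$h_i-1$ tokens of each type $i\in[s]$, and the remaining tokens of type $0$.
Rewrite $a^*$ of the lists in this way. Exactly $n$ blanks are now in use.

For $w\in W$, let $\Delta(w)$ be $n\mu(w)$ minus the number of uses of $w$. There
are $n(m-1)$ non-blank tokens in use, so $\sum_w\Delta(w)=0$. The sum of all tokens
in use is $\sigma$, so $\sum_w\Delta(w)w=0$. Also $\|\Delta\|_1=O(m^{0.6+\eps})$. By
Lemma~\ref{lem:exchange}, $\Delta$ is a sum of $O(m^{0.63})$ exchanges.

Each close pair still occurs in at least $m^{0.9}-a^*$ lists. We can therefore
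assign the exchanges greedily to distinct lists that contain the pairs to be
removed. Performing them changes no bundle, and afterwards every token $w$ is used
exactly $n\mu(w)$ times. \qed
\end{proof}

\end{document}
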